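\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\title{A Coupling Proof of the Mean-Field Approximation of Cooperative Constrained Multi-Agent Reinforcement Learning (CMARL)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mondal, Aggarwal and Ukkusuri approximate an $N$-agent constrained reinforcement learning problem by a constrained mean-field control problem with error $\mathcal{O}([\sqrt{|\X|}+\sqrt{|\U|}]/\sqrt{N})$, where $\X$ and $\U$ are the state and action spaces of one agent. We give a short proof in which one coupling replaces all of their continuity and large-$N$ lemmas. It recovers their constants and improves them by a factor $1-\gamma$, where $\gamma$ is the discount factor. It also covers their special case with error $\mathcal{O}(\sqrt{|\X|/N})$. The original proof uses the concavity of the optimal $N$-agent value in the budget. We show that this property has to be stated as a hypothesis: without it the theorem is false. The hypothesis is not needed if the agents share one random draw at time zero, or if the error is averaged over budgets.
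\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that an operator runs a large fleet of identical vehicles and wants to serve as many trips as possible within a long-run energy budget. The vehicles affect each other through congestion, so they cannot be planned one at a time, and their joint state space is too large to search. This is a problem of cooperative constrained multi-agent reinforcement learning (CMARL). A tractable substitute is to plan for an infinite fleet, whose state distribution moves deterministically. The substitute is called constrained mean-field control (CMFC).

\citet{mondal2024} quantify the price of this substitution. Their main theorem says that if CMFC is solved with a budget reduced by $\mathcal{O}(1/\sqrt{N})$, then the solution is feasible for $N$ agents and loses $\mathcal{O}(1/\sqrt{N})$ in reward. Almost all of the proof goes into comparing the two systems under one fixed policy sequence. That comparison takes four continuity lemmas, five large-$N$ lemmas and an imported concentration inequality. Four more lemmas handle a special case.

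The length comes from tracking distributions. At each time step, the fresh noise in the actions, states and rewards has to be estimated and then carried through the nonlinear mean-field update. We track agents instead. Each agent gets a shadow that sees the mean-field distributions in place of the empirical ones. The shadows are independent, so one variance bound controls their noise at all times. It only remains to bound the probability that an agent and its shadow disagree.

\subsection{Our Contribution}

We prove the fixed-policy comparison (Lemma \ref{lem:main}) from first principles. The sampling error enters our recursion only through its initial value, rather than at every step. This shortens the proof and removes a factor $1/(1-\gamma)$ from the bound. The main theorem of \citet{mondal2024} follows with its original constants, and also with smaller ones (Theorem \ref{thm:main}). Their special case follows by deleting one term (Theorem \ref{thm:special}).

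Our statement differs from the printed one in one respect. The original proof relies on the concavity of the optimal $N$-agent value as a function of the budget, which it takes from a single-agent result. This property can fail for many agents, and the printed optimality bounds can fail with it (Proposition \ref{prop:counter}). They therefore cannot be proved exactly as stated. We list concavity as a hypothesis, so Theorem \ref{thm:main} covers every instance to which the original argument applies. We also give two versions, with the same constants, that need only the printed hypotheses (Theorem \ref{thm:free}). The policy gradient algorithm of \citet{mondal2024} is not discussed here.

\subsection{Related Works}

\textbf{Mean-Field Approximation of MARL}: Bounds of order $1/\sqrt{N}$ without constraints were obtained by \citet{gu2021} for homogeneous agents and by \citet{mondal2022} for several classes of agents. For the constrained theorem, the only earlier proof we know is that of \citet{mondal2024}. Their short sandwich argument, which passes from fixed policies to optimal values, is retained in Section \ref{sec:proof_theorem}.

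\textbf{Coupling with Independent Copies}: Comparing interacting particles with independent ones is the classical method for propagation of chaos \citep{sznitman1991}. The argument closest to ours is that of \citet[Theorem 2.1]{motte2022} for discounted mean-field decision processes. They use open-loop controls, so an agent and its copy take the same action. They also use i.i.d.\ initial states and measure the error through the joint state-action distribution. We adapt the method to feedback policies and a fixed initial state by drawing both actions and transitions from maximal couplings \citep[Proposition 4.7]{levin2017}. Estimating the two marginals separately gives the dependence $\sqrt{|\X|}+\sqrt{|\U|}$.

\textbf{Convexity in Constrained Problems}: For one agent with access to all randomized policies, the optimal value is concave in the budget \citep{paternain2019}. For agents that randomize independently, \citet{chen2024} show that strong duality can fail. Joint mixtures of policies are known to restore convexity \citep{khan2025}. Our counterexample is an instance of the first phenomenon, and Theorem \ref{thm:free}(a) uses the known remedy.

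\section{Model for Cooperative CMARL}
\label{sec:cmarl}

We use the model of \citet{mondal2024}. The sets $\X$ and $\U$ are finite, $\mathcal{P}(\cdot)$ is the set of distributions on a finite set, and $|\cdot|_1$ is the $L_1$ norm. At time $t\in\{0,1,\dots\}$, agent $i\in\{1,\dots,N\}$ has state $x_t^i\in\X$ and action $u_t^i\in\U$. The empirical distributions of the $N$ states and the $N$ actions are $\bmu_t^N$ and $\bnu_t^N$. The initial states are fixed, and we omit them from the notation.

A policy is a map $\pi:\X\times\mathcal{P}(\X)\to\mathcal{P}(\U)$. Let $\Pi$ be a set of admissible policies and $\Pi_\infty$ the set of sequences $\bpi=\{\pi_t\}_{t\ge0}$ in $\Pi$. Under $\bpi$, the system evolves by
\[
u_t^i\sim\pi_t(x_t^i,\bmu_t^N),\qquad x_{t+1}^i\sim P(x_t^i,u_t^i,\bmu_t^N,\bnu_t^N),
\]
where each round of draws is independent across agents given the past. For a reward function $r$ and a discount factor $\gamma\in[0,1)$, put
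\[
V_N^R(\bpi)\triangleq\sum_{t=0}^\infty\gamma^t\,\E\Big[\frac1N\sum_{i=1}^N r(x_t^i,u_t^i,\bmu_t^N,\bnu_t^N)\Big].
\]
Define $V_N^C(\bpi)$ in the same way from a cost function $c$. The problem with budget $\zeta$ is
\begin{equation}
\tag{CMARL}\label{cmarl}
V_N^*(\zeta)\triangleq\sup\big\{V_N^R(\bpi):\ \bpi\in\Pi_\infty,\ V_N^C(\bpi)\le\zeta\big\}.
\end{equation}
The target is the case $\zeta=0$.

\section{Model for Constrained Mean-Field Control (CMFC)}
\label{sec:cmfc}

In the infinite population, a representative agent starts from $y_0\sim\bmu_0\triangleq\bmu_0^N$ and follows
\begin{equation}
\label{eq:rep}
v_t\sim\pi_t(y_t,\bmu_t),\qquad y_{t+1}\sim P(y_t,v_t,\bmu_t,\bnu_t),
\end{equation}
where $\bmu_t$ is the law of $y_t$ and $\bnu_t$ is the law of $v_t$. This determines the deterministic sequence $\bmu_0,\bnu_0,\bmu_1,\dots$ recursively. Writing out the laws gives the usual mean-field update equations. Put
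\[
V_\infty^R(\bpi)\triangleq\sum_{t=0}^\infty\gamma^t\,\E\big[r(y_t,v_t,\bmu_t,\bnu_t)\big],
\]
and define $V_\infty^C(\bpi)$ from $c$. The mean-field problem with budget $\zeta$ is
\begin{equation}
\tag{CMFC}\label{cmfc}
V_\infty^*(\zeta)\triangleq\sup\big\{V_\infty^R(\bpi):\ \bpi\in\Pi_\infty,\ V_\infty^C(\bpi)\le\zeta\big\}.
\end{equation}

\section{Main Result: Approximation of CMARL via CMFC}
\label{sec:main}

The following three assumptions are those of \citet{mondal2024}. Their constants are positive and do not depend on $N$.

\begin{assumption}
\label{ass:model}
We have $|r|\le M_R$ and $|c|\le M_C$. For all $x,u,\bmu,\bnu,\bmu',\bnu'$, with $d=|\bmu-\bmu'|_1+|\bnu-\bnu'|_1$,
\begin{align*}
|r(x,u,\bmu,\bnu)-r(x,u,\bmu',\bnu')|&\le L_R\,d,\\
|c(x,u,\bmu,\bnu)-c(x,u,\bmu',\bnu')|&\le L_C\,d,\\
|P(x,u,\bmu,\bnu)-P(x,u,\bmu',\bnu')|_1&\le L_P\,d.
\end{align*}
\end{assumption}

\begin{assumption}
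\label{ass:policy}
For all $\pi\in\Pi$ and all $x,\bmu,\bmu'$, we have $|\pi(x,\bmu)-\pi(x,\bmu')|_1\le L_Q|\bmu-\bmu'|_1$.
\end{assumption}

\begin{assumption}
\label{ass:slater}
Some $\bpi\in\Pi_\infty$ satisfies $V_N^C(\bpi)\le-\zeta_0$, whatever the initial states.
\end{assumption}

For $J\in\{R,C\}$, set
\[
e\triangleq\frac{\sqrt{|\X|}+\sqrt{|\U|}}{\sqrt N},\qquad
\begin{aligned}
S_P&\triangleq(1+L_Q)+L_P(2+L_Q),\\
S_J&\triangleq M_J(1+L_Q)+L_J(2+L_Q).
\end{aligned}
\]

\begin{lemma}
\label{lem:main}
Let Assumptions \ref{ass:model} and \ref{ass:policy} hold, and let $\gamma S_P<1$. For all $N\ge1$, $\bpi\in\Pi_\infty$ and $J\in\{R,C\}$,
\[
|V_N^J(\bpi)-V_\infty^J(\bpi)|\le H_J\triangleq L_J\sqrt{\frac{|\U|}{N}}+\frac{\gamma(1+L_P)S_J}{1-\gamma S_P}\,e.
\]
\end{lemma}

The corresponding bound of \citet{mondal2024} is\footnote{We have simplified their expression using $\frac{1}{S_P-1}\big[\frac{1}{1-\gamma S_P}-\frac{1}{1-\gamma}\big]=\frac{\gamma}{(1-\gamma)(1-\gamma S_P)}$. Our $S_P$ is the one defined in their appendix. The formula in their Section 4 has $L_J$ where $L_P$ is meant.}
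\[
G_J\triangleq\frac{1}{1-\gamma}\left[\frac{M_J+L_J\sqrt{|\U|}}{\sqrt N}+\frac{\gamma(2+L_P)S_J}{1-\gamma S_P}\,e\right],
\]
so that $H_J\le(1-\gamma)G_J$. We state the theorem in terms of $G_J$ to make the comparison direct.

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{ass:model}--\ref{ass:slater} hold, let $\gamma S_P<1$, and let $N$ be so large that $2G_C\le\zeta_0$. Then \eqref{cmfc} with $\zeta=-G_C$ is feasible, and any solution $\bpi_\infty^*$ of it satisfies
\begin{equation}
\label{eq:feasible}
V_N^C(\bpi_\infty^*)\le0.
\end{equation}
If $V_N^*$ is concave on $[-\zeta_0,0]$, then, with $K\triangleq\dfrac{4M_R}{\zeta_0(1-\gamma)}$,
\begin{align}
\label{eq:value}
|V_N^*(0)-V_\infty^*(-G_C)|&\le G_R+KG_C,\\
\label{eq:regret}
V_N^*(0)-V_N^R(\bpi_\infty^*)&\le2G_R+KG_C.
\end{align}
The statement remains true with $(H_R,H_C)$ in place of $(G_R,G_C)$ throughout.
\end{theorem}

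Inequality \eqref{eq:value} is the lemma in Section 4 of \citet{mondal2024}, and \eqref{eq:feasible} and \eqref{eq:regret} form the theorem of that section. Both right-hand sides are $\mathcal{O}(e)$. Since $G_C$ is a constant multiple of $1/\sqrt N$, the condition $2G_C\le\zeta_0$ is an explicit lower bound on $N$. We return to the concavity hypothesis in Section \ref{sec:concavity}.

\section{Proof of Lemma \ref{lem:main}}
\label{sec:proof_lemma}

We treat $J=R$. For $J=C$, replace $r$ by $c$. Recall that two distributions $p,q$ on a finite set have a \emph{maximal coupling}: a pair $Z\sim p$, $Z'\sim q$ with $2\,\Prob(Z\ne Z')=|p-q|_1$. To construct it, put mass $\min\{p(z),q(z)\}$ on each point $(z,z)$ and match the remaining masses arbitrarily.

\paragraph{The shadows.}
Give agent $i$ a shadow with states $y_t^i$ and actions $v_t^i$, starting from $y_0^i=x_0^i$. At time $t$, make two rounds of draws, each independent across $i$ given the past:
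\begin{itemize}
\item draw $(u_t^i,v_t^i)$ from a maximal coupling of $\pi_t(x_t^i,\bmu_t^N)$ and $\pi_t(y_t^i,\bmu_t)$;
\item draw $(x_{t+1}^i,y_{t+1}^i)$ from a maximal coupling of $P(x_t^i,u_t^i,\bmu_t^N,\bnu_t^N)$ and $P(y_t^i,v_t^i,\bmu_t,\bnu_t)$.
\end{itemize}
The agents then have the law described in Section \ref{sec:cmarl}. In each round, the conditional law of the shadows' draws is a product whose $i$-th factor depends only on shadow $i$. Hence the shadows are independent Markov chains with the transition rules \eqref{eq:rep}.

Let $I$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Since $y_0^I\sim\bmu_0$, shadow $I$ has the law of the representative agent. Therefore
\begin{equation}
\label{eq:sum}
|V_N^R(\bpi)-V_\infty^R(\bpi)|\le\sum_{t=0}^\infty\gamma^tD_t,\qquad
D_t\triangleq\E\big|r(x_t^I,u_t^I,\bmu_t^N,\bnu_t^N)-r(y_t^I,v_t^I,\bmu_t,\bnu_t)\big|.
\end{equation}

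\paragraph{Disagreements control the distributions.}
Let $\hat\bmu_t$ be the empirical distribution of the shadows' states. Each $\hat\bmu_t(x)$ is an average of $N$ independent indicators and has mean $\bmu_t(x)$, so its variance is at most $\bmu_t(x)/N$. By Cauchy--Schwarz,
\[
\E|\hat\bmu_t-\bmu_t|_1\le\sum_{x\in\X}\sqrt{\bmu_t(x)/N}\le\sqrt{|\X|/N}.
\]
Each index $i$ with $x_t^i\ne y_t^i$ adds at most $2/N$ to $|\bmu_t^N-\hat\bmu_t|_1$. The same two facts hold for the actions, so
\begin{equation}
\label{eq:dist}
\begin{aligned}
\alpha_t\triangleq\E|\bmu_t^N-\bmu_t|_1&\le\sqrt{|\X|/N}+2\,\Prob(x_t^I\ne y_t^I),\\
\beta_t\triangleq\E|\bnu_t^N-\bnu_t|_1&\le\sqrt{|\U|/N}+2\,\Prob(u_t^I\ne v_t^I).
\end{aligned}
\end{equation}
In particular, $\alpha_t\le A_t$ and $\beta_t\le B_t$, where
\[
A_t\triangleq e+2\,\Prob(x_t^I\ne y_t^I),\qquad
B_t\triangleq e+2\,\Prob\big((x_t^I,u_t^I)\ne(y_t^I,v_t^I)\big).
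\]

\paragraph{The distributions control new disagreements.}
If an agent and its shadow are in the same state, their actions differ with conditional probability at most $\frac12L_Q|\bmu_t^N-\bmu_t|_1$. If they have the same state and action, their next states differ with conditional probability at most $\frac12L_P(|\bmu_t^N-\bmu_t|_1+|\bnu_t^N-\bnu_t|_1)$. Taking expectations gives the first two of the inequalities
\begin{equation}
\label{eq:three}
\begin{aligned}
B_t&\le A_t+L_Q\alpha_t,\\
A_{t+1}&\le B_t+L_P(\alpha_t+\beta_t),\\
D_t&\le M_R(B_t-e)+L_R(\alpha_t+\beta_t).
\end{aligned}
\end{equation}
For the third, first change the distribution arguments of $r$. Then change the state-action pair, which costs at most $2M_R$ when the pairs differ.

Substituting $\alpha_t\le A_t$ into the first inequality gives $\beta_t\le B_t\le(1+L_Q)A_t$. The other two then become
\begin{equation}
\label{eq:rec}
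A_{t+1}\le S_PA_t,\qquad D_t\le S_RA_t.
\end{equation}
At time $0$, every agent has the same state and action as its shadow, because $\bmu_0^N=\bmu_0$. Thus $\alpha_0=0$, $B_0=e$ and $\beta_0\le\sqrt{|\U|/N}$, and \eqref{eq:three} gives $D_0\le L_R\sqrt{|\U|/N}$ and $A_1\le(1+L_P)e$. By \eqref{eq:sum} and \eqref{eq:rec},
\begin{equation}
\label{eq:final}
|V_N^R(\bpi)-V_\infty^R(\bpi)|\le D_0+\sum_{t=1}^\infty\gamma^tS_RS_P^{t-1}A_1=D_0+\frac{\gamma S_RA_1}{1-\gamma S_P}\le H_R.
\end{equation}
This proves the lemma. \qed

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof_theorem}

We use Lemma \ref{lem:main} only in the form $|V_N^J-V_\infty^J|\le G_J$, so the proof applies equally to $H_J$. For any budget $\zeta\ge0$ and any $\bpi\in\Pi_\infty$,
\[
V_N^C(\bpi)\le\zeta-2G_C\ \Longrightarrow\ V_\infty^C(\bpi)\le\zeta-G_C\ \Longrightarrow\ V_N^C(\bpi)\le\zeta.
\]
The sequence in Assumption \ref{ass:slater} meets the first condition, so all three conditions are feasible. The second implication with $\zeta=0$ gives \eqref{eq:feasible}. Taking suprema of the rewards over the three sets yields
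\[
V_N^*(\zeta-2G_C)-G_R\le V_\infty^*(\zeta-G_C)\le V_N^*(\zeta)+G_R.
\]
Put $\Delta(\zeta)\triangleq V_N^*(\zeta)-V_N^*(\zeta-2G_C)\ge0$. A solution $\bpi$ of \eqref{cmfc} with budget $\zeta-G_C$ has $V_N^R(\bpi)\ge V_\infty^*(\zeta-G_C)-G_R$. Hence
\begin{equation}
\label{eq:general}
|V_N^*(\zeta)-V_\infty^*(\zeta-G_C)|\le G_R+\Delta(\zeta),\qquad
V_N^*(\zeta)-V_N^R(\bpi)\le2G_R+\Delta(\zeta).
\end{equation}
Finally, $|V_N^*|\le M_R/(1-\gamma)$ on $[-\zeta_0,\infty)$. If $V_N^*$ is concave on $[-\zeta_0,0]$, it follows that
\[
\Delta(0)\le\frac{2G_C}{\zeta_0}\big[V_N^*(0)-V_N^*(-\zeta_0)\big]\le KG_C.
\]
Together with \eqref{eq:general}, this proves \eqref{eq:value} and \eqref{eq:regret}. \qed

\section{Improvement of the Error in a Special Case}
\label{sec:special}

The size of the action space entered the proof only through $\beta_t$. It therefore disappears when the action distribution plays no role.

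\begin{theorem}
\label{thm:special}
Suppose that $r$, $c$ and $P$ do not depend on $\bnu$. Then Theorem \ref{thm:main} holds with $G_J$ replaced throughout by
\[
H_J^0\triangleq\frac{\gamma S_J}{1-\gamma S_P}\sqrt{\frac{|\X|}{N}},\qquad\text{or throughout by}\qquad
G_J^0\triangleq\frac{1}{1-\gamma}\Big[\frac{M_J}{\sqrt N}+2H_J^0\Big].
\]
\end{theorem}

The constants $G_J^0$ are those in Section 6 of \citet{mondal2024}.

\begin{proof}
The term $\beta_t$ is now absent from \eqref{eq:three}. We may therefore use $\sqrt{|\X|/N}$ in place of $e$ in $A_t$, $B_t$ and \eqref{eq:three}, and \eqref{eq:rec} still follows. Now $D_0=0$ and $A_1=\sqrt{|\X|/N}$, so the sum in \eqref{eq:final} gives $|V_N^J-V_\infty^J|\le H_J^0\le G_J^0$. Section \ref{sec:proof_theorem} applies unchanged.
\end{proof}

\section{The Role of Concavity}
\label{sec:concavity}

The proofs above do not depend on this section, whose purpose is to justify the concavity hypothesis. \citet{mondal2024} deduce concavity from \citet{paternain2019}. That result, applied to the $N$-agent system, optimizes over all randomized joint policies, including correlated ones. The class $\Pi_\infty$ is smaller, and the conclusion does not carry over.

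\begin{proposition}
\label{prop:counter}
For every $\gamma\in(0,1)$ there is a model with four states and two actions, with no dependence on $\bnu$, that satisfies Assumptions \ref{ass:model}--\ref{ass:slater} and $\gamma S_P<1$ and has the following property. For every $N$ and every $g\in(0,\gamma]$, problem \eqref{cmfc} with $\zeta=-g$ has a solution, and every solution $\bpi_\infty^*$ satisfies
\[
V_N^*(0)-V_N^R(\bpi_\infty^*)=V_N^*(0)-V_\infty^*(-g)>\gamma/2.
\]
\end{proposition}

The model is given in Appendix \ref{app:counter}. Taking $g=G_C$ or $g=G_C^0$ shows that \eqref{eq:value}, \eqref{eq:regret} and their special-case versions can fail for all large $N$ if the hypothesis is dropped.

Two forms of the theorem do hold without the hypothesis. A \emph{lottery} is a finitely supported distribution on $\Pi_\infty$. One sequence is drawn from it at time zero, and all agents follow that sequence. The reward and cost values of a lottery, in either system, are the corresponding averages.

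\begin{theorem}
\label{thm:free}
Let Assumptions \ref{ass:model}--\ref{ass:slater} hold, let $\gamma S_P<1$, and let $2G_C\le\zeta_0$.
\begin{itemize}
\item[(a)] If \eqref{cmarl} and \eqref{cmfc} are posed over lotteries, then \eqref{eq:feasible}--\eqref{eq:regret} hold.
\item[(b)] If they are posed over $\Pi_\infty$, then \eqref{eq:general} holds for every $\zeta\ge0$, and
\[
\frac{1}{\zeta_0}\int_0^{\zeta_0}\Delta(\zeta)\,d\zeta\le KG_C.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Lemma \ref{lem:main} extends to lotteries by averaging. A convex combination of two lotteries is a lottery, and its reward and cost are the same convex combination of theirs. Thus $V_N^*$ is concave, and Section \ref{sec:proof_theorem} applies.

(b) We proved \eqref{eq:general} without concavity. The function $V_N^*$ is monotone and bounded on $[-\zeta_0,\zeta_0]$, hence integrable, and
\[
\int_0^{\zeta_0}\Delta=\int_{\zeta_0-2G_C}^{\zeta_0}V_N^*-\int_{-2G_C}^{0}V_N^*\le2G_C\cdot\frac{2M_R}{1-\gamma}=\zeta_0KG_C.\qedhere
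\]
\end{proof}

\section{Conclusions}

Coupling each agent with an independent shadow reduces the mean-field approximation of CMARL to one variance bound and the recursion $A_{t+1}\le S_PA_t$. The resulting constants improve on the original ones by a factor $1-\gamma$. Feasibility of the mean-field solution needs no convexity. Near-optimality at a prescribed budget does need an extra condition, and one shared random draw supplies it. It would be useful to identify natural classes of models in which concavity holds without shared randomness.

\appendix

\section{Proof of Proposition \ref{prop:counter}}
\label{app:counter}

Let $\X=\{s,a_0,a_1,z\}$ and $\U=\{0,1\}$. An agent in state $s$ that takes action $u$ moves to $a_u$. An agent in any other state moves to $z$. The reward is $1$ in state $a_1$ and $0$ elsewhere. The cost is
\[
c(x,u,\bmu,\bnu)=
\begin{cases}
2\gamma/(1-\gamma), & x=s,\\
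-2+\big(2\bmu(a_1)-1\big), & x=a_0,\\
-2, & x\in\{a_1,z\}.
\end{cases}
\]
Assumption \ref{ass:model} holds with any $L_P>0$. Choose $L_P,L_Q>0$ so small that $\gamma S_P<1$, and let $\Pi$ consist of all policies that satisfy Assumption \ref{ass:policy}.

For an agent that starts in $s$, the cost at time $0$ cancels the discounted sum of the later terms $-2$. Its total discounted cost is therefore $\gamma(2\bmu_1^N(a_1)-1)$ if its first action is $0$, and zero if its first action is $1$.

Suppose that all agents always take action $0$. Then $\bmu_1^N(a_1)=0$, so an agent starting in $s$ has total cost $-\gamma$. An agent starting elsewhere has cost at most $-1$ at every step. Hence Assumption \ref{ass:slater} holds with $\zeta_0=\gamma$.

Now start all agents in $s$, and let $p=\pi_0(s,\bmu_0)(1)$, which can be any number in $[0,1]$. Then
\[
V_N^R(\bpi)=V_\infty^R(\bpi)=\gamma p,\qquad V_\infty^C(\bpi)=\gamma(1-p)(2p-1).
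\]
The choice $p=1$ has $V_N^C(\bpi)=0$, so $V_N^*(0)=\gamma$. For $g\in(0,\gamma]$, the set of $p\in[0,1]$ with $\gamma(1-p)(2p-1)\le-g$ is compact, contains $0$, and lies in $[0,1/2)$. The mean-field problem therefore has a solution, and every solution earns the same reward in both systems, which is less than $\gamma/2$. \qed

\end{document}
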